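# Local Filtering of Reversible Continuous-Time Systems at Any Coupling Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study filtering in a reversible continuous time Bayesian network that starts from an observed equilibrium state. Degrees and local state spaces are bounded, and rates are bounded above and away from zero. Any set of variables may be observed continuously. Each remaining variable is reported intermittently, at an arbitrarily small positive rate, by a monitor whose reports are sometimes spurious.

We prove that, over any fixed horizon, the evidence beyond graph distance $r$ changes a filtered marginal by at most $Ce^{-cr}$ in mean square. The constants do not depend on the number of variables or on the graph, and no weak-coupling or mixing condition is needed. All marginals can therefore be computed to fixed accuracy in linear time, even on expanders. Without monitors, a local filter that observes a small random set of extra variables does as well as the exact filter, up to an exponentially small error. Examples show that locality can fail if the initial state is unobserved, if it is out of equilibrium, or if updates are synchronous.

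## 1 Monitoring Asynchronous Networks

A continuous time Bayesian network (CTBN) describes many discrete variables, each of which jumps at rates set by its parents (Nodelman et al., 2002). Its belief state has exponentially many entries, but usually only the marginals are wanted. We ask when they can be computed accurately at a cost proportional to the number of variables.

Celikkaya, Shelton and Lam (2011) carried the analysis of Boyen and Koller (1998) over to continuous time and bounded the KL-divergence of a factored filter. They left open how the bound scales with the number of variables, and they could only conjecture the effect of interval evidence. Bounds that do not grow with the system were later proved in discrete time, for weakly interacting variables (Rebeschini and van Handel, 2015a) and for independent variables with weakly informative sensors (Rimella and Whiteley, 2022). Both analyses rest on Dobrushin's comparison theorem.

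Outside such regimes, conditioning can create long-range dependence (Rebeschini and van Handel, 2015b). For static problems with a little side information, El Alaoui and Montanari (2019) showed that local estimation is generically optimal on amenable graphs such as lattices, and that it can fail on random regular graphs. These results suggest that either the coupling or the graph must be restricted.

We show that neither restriction is needed for a reversible asynchronous system of bounded degree that is watched from a known equilibrium state. Under the assumptions of Sections 1.1 and 1.2, the exact estimate $\pi$ at any one variable and the estimate $\pi^r$ from evidence within distance $r$ satisfy

$$\mathbb E(\pi-\pi^r)^2\le Ce^{-cr}.$$

The constants depend on the horizon, and we make no claim of uniformity in time.

The proof uses a conservation law. The value of distant evidence equals the flux of a certain current, and each region absorbs a fixed fraction of the current that passes through it. Time plays the role of the extra direction in spatially coupled codes, with the known initial state as the seed (Kudekar et al., 2015). Shift arguments are used in that setting for the limiting recursions of random ensembles (Donoho et al., 2013). Our argument applies to the exact risk on a fixed graph.

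### 1.1 Parameterization

Fix a number $\Lambda\ge2$ and a horizon $t$. The variables $X_1,\dots,X_n$ each have between $2$ and $\Lambda$ states. We write $i\sim j$ if one of $i,j$ is a parent of the other. This graph has degree at most $\Lambda$, and $d$ denotes its distance.

The rate matrix is $Q=\sum_iQ_i$, where $Q_i$ changes only $X_i$. Under every parent assignment, the rate from any value of $X_i$ to any other lies in $[1/\Lambda,\Lambda]$. The state $X(0)$ is drawn from a distribution $\mu$ with

$$\mu Q_i=0\qquad\text{for every }i. \tag{1}$$

The stationary distribution of any reversible CTBN satisfies (1), because detailed balance holds separately for each $Q_i$. We use no other consequence of reversibility. Dynamic Ising networks with symmetric couplings qualify, at any positive temperature and with couplings of either sign.

**Example.** *Our running example is a parity network. It has hidden bits, each flipping at rate $1/L$, and binary check variables with three bits as parents. A check flips at rate $L$ when its parents have odd parity and at rate $1/L$ otherwise. The network is reversible with uniform $\mu$. For large $L$, watching the checks couples the bits very strongly.*

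### 1.2 Evidence

An arbitrary set $\mathcal O$ of variables is observed throughout $[0,t]$. Every other variable has a *monitor*. The monitors are stationary Markov chains, independent of each other and of $X$. A monitor is in one of three kinds of state:

- *off*, and displaying nothing;
- *genuine*, and displaying the current value of $X_i$;
- *spurious*, and displaying a value of its own, which moves to each other value at rate $1$.

A monitor also moves between the off state and each of its other states, in both directions, at rates in $[1/\Lambda,\Lambda]$. It has no other transitions. Since $\Lambda$ is arbitrary, reports may be very rare.

The observer knows the complete state at time $0$, including the states of the monitors. Afterwards it sees only $\mathcal O$ and the displays. It thus receives interval evidence at random times and is not told which new reports are genuine. Section 6 removes the monitors.

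## 2 The Local Filter

Fix a query variable $v$, and let $F=f(X_v(t))$ with $0\le f\le1$. Call a variable *near* if its distance from $v$ is at most $r$, and *far* otherwise. The exact filter is the conditional expectation of $F$ given all the evidence. The local filter $\pi^r$ conditions only on the initial state and the evidence at near variables.

### 2.1 Interpolation

Suppose that near variables are watched on $[0,t]$ and far variables only on $[0,b]$. Let $\pi$ be the resulting conditional expectation of $F$, and put

$$\ell=(F-\pi)^2,\qquad R(b)=\mathbb E\,\ell .$$

By orthogonality, the mean square difference between the exact and local filters is $R(0)-R(t)$. We will bound $-R'(b)$. Until Section 5, $b\in(0,t)$ is fixed.

### 2.2 Notation

The letters $C$ and $c$ denote positive constants that depend only on $\Lambda$ and $t$ and may change from line to line.

*Node* $i$ is the variable $X_i$ together with its monitor, if it has one. Let $L_i$ be $Q_i$ plus the rate matrix of that monitor, and let $\bar\mu$ be the initial distribution of all the nodes. Then $\bar\mu L_i=0$. The *record* of a node is what the observer sees there, and $a_i$ is the number of changes in that record. We write $x_i$ for the path of $X_i$ and $N_i$ for its number of jumps, and we put $N_A=\sum_{i\in A}N_i$.

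The *reference law* $P^\circ$, with expectation $\mathbb E^\circ$, keeps the initial distribution and the monitors but sets every rate of every $X_i$ to $1$. Given the initial state, the nodes are then independent. Let $m_i$ be the resulting law of $x_i$. It gives the constant path probability at least $c$. The true law is $WP^\circ$, where

$$W=\prod_ip_i,\qquad|\ln p_i|\le C(1+N_i), \tag{2}$$

and $p_i$ depends only on the paths of $X_i$ and its parents.

Let $\lambda_i$ be the reference law of $x_i$ given the initial state and the record of node $i$, and let $\lambda=\prod_i\lambda_i$. The posterior on paths is $W\lambda/Z$, where

$$Z=\int W\,d\lambda,\qquad \pi=\frac1Z\int FW\,d\lambda .$$

For paths $z$ on a set $A$, the symbols $Z(z)$ and $\pi(z)$ denote these quantities with $\lambda_i$ replaced by the point mass at $z_i$ for each $i\in A$.

Under $\lambda_i$,

$$N_i\ \text{is stochastically at most}\ 2a_i+1+\mathrm{Poisson}(\Lambda t). \tag{3}$$

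To see this, condition also on which reports are genuine. The path is then known except in at most $a_i+1$ gaps. The reference chain redraws its value uniformly at Poisson times of rate at most $\Lambda$. Fixing the ends of a gap makes the number of redraws in it stochastically at most one plus the unconditioned number.

We allow simultaneous transitions when their order is specified, and extend all formulas to them by continuity.

For fixed $n$, the density of the evidence is a product of matrices and matrix exponentials. It is at least $C_n^{-1-\sum_ia_i}$, because the rates are positive and any new report can be spurious. For each ordering of the observed times, $\pi$ is therefore smooth in those times and in $b$, with first and second derivatives at most $C_n^{1+\sum_ia_i}$. This justifies the differentiations below, and it is the only use of a constant that depends on $n$.

## 3 A Conservation Law

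Define $\langle L_i\rangle_s$ as follows. Run the system to time $s$, apply $L_i$ as a signed transition kernel, run on to time $t$, and integrate $\ell$. An off-diagonal entry of $L_i$ inserts a transition into the path, and a diagonal entry inserts nothing. The filter remains the same function of the records.

Define $\langle L_iL_j\rangle_s$ in the same way, applying $L_i$ and then $L_j$. The *current* on an edge is

$$J_{ij}=\int_0^t\big(\langle L_iL_j\rangle_s-\langle L_jL_i\rangle_s\big)\,ds .$$

Clearly $J_{ij}=-J_{ji}$ and $|J_{ij}|\le C$.

**Lemma 1.** *There are numbers $D_i,G_i\ge0$, for $i\ne v$, such that*

$$D_i+G_i=\sum_{j\sim i}J_{ij},\qquad\sum_{i\text{ far}}G_i=-R'(b). \tag{4}$$

*If $j\ne v$ is near and $j\notin\mathcal O$, then also*

$$D_j\ge c\,\mathbb E^\circ\!\int m_j(dz)\,\min\{Z(z),Z_\varnothing\}\,\big(\pi(z)-\pi_\varnothing\big)^2, \tag{5}$$

*where $Z_\varnothing$ and $\pi_\varnothing$ are computed with $\lambda_j$ replaced by $m_j$.*

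*Proof.* Put $e_i(s)=\langle L_i\rangle_s$. Let $b_i\in\{b,t\}$ be the time at which the record of node $i$ ends.

*Interior times.* For $s\ne b_i$, compare insertion at $s$ with insertion at $s+\epsilon$. To first order, the evolution in between is $I+\epsilon\sum_jL_j$. Hence

$$e_i'(s)=\sum_j\big(\langle L_jL_i\rangle_s-\langle L_iL_j\rangle_s\big)+(\text{displacement term}).$$

The last term is the effect on $\ell$ of moving the inserted transition without changing the order of events.

If the inserted transition is invisible in the record, moving it has no effect. If it is visible, the integrand is $-2(F-\pi)\,\partial_s\pi$. Its weight is the ordinary density of a path with that transition at time $s$, and all transitions that produce the same visible change are included. Integrating over the paths with a given set of records gives zero, because $\pi$ is the conditional mean of $F$. So the displacement term vanishes.

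The terms with $j=i$ cancel. So do those with $j\not\sim i$, since the order of the two transitions then affects neither their weight nor the posterior. The integral of $e_i'$ is therefore $-\sum_{j\sim i}J_{ij}$.

*The end of the record.* Let $G_i=e_i(b_i+)-e_i(b_i-)$, with $e_i(t+)=0$. The two insertions differ only in whether a visible transition enters the record. By orthogonality, $G_i$ is the intensity of visible changes at node $i$ at time $b_i$, weighted by the squared change in $\pi$ that seeing one causes. Thus $G_i\ge0$.

Now $R(b)-R(b+\epsilon)$ is the mean square change in $\pi$ when the far records are extended by $\epsilon$. The cases of no new visible change, and of two or more, contribute $O(\epsilon^2)$. The case of exactly one gives the second identity in (4).

Set $D_i=e_i(0+)$. For far $i$ we have $e_i(t-)=0$, since a transition there changes neither $F$ nor the records. Integrating $e_i'$, and accounting for the jump at $b_i$, gives the first identity in (4).

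*Time zero.* Let $\varrho(\xi)=\mathbb E_\xi\ell$ be the risk from initial state $\xi$. Let $\pi^{\xi\xi'}$ be the filter's output when the system starts at $\xi$ and jumps at once to $\xi'$. For fixed $\xi$ and $\xi'$, this is a function of the records of the system started at $\xi'$. Hence

$$\mathbb E_{\xi'}(F-\pi^{\xi\xi'})^2=\varrho(\xi')+\mathbb E_{\xi'}(\pi-\pi^{\xi\xi'})^2 .$$

In $e_i(0+)$ the terms in $\varrho$ sum to $\bar\mu L_i\varrho=0$. This leaves

$$D_i=\sum_{\xi\ne\xi'}\bar\mu(\xi)L_i(\xi,\xi')\,\mathbb E_{\xi'}(\pi-\pi^{\xi\xi'})^2\ge0 .$$

For (5), keep only the cases in which monitor $j$ turns on at time $0+$, begins by displaying $X_j(0)$, and stays on until $t$. Fix the other records and the displayed path $z$. Relative to $m_j(dz)$, the genuine case has weight at least $cZ(z)$, and in it $\pi=\pi(z)$. The spurious case has weight at least $cZ_\varnothing$, and in it $\pi=\pi_\varnothing$.

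The number $y=\pi^{\xi\xi'}$ is the same in both cases, because the observer cannot tell them apart. Now (5) follows from $(\pi(z)-y)^2+(\pi_\varnothing-y)^2\ge\frac12(\pi(z)-\pi_\varnothing)^2$. □

## 4 Bounds for the Current

We next bound the current on an edge by the quantities $D_j$ nearby. Put $V_j=D_j$ if $j$ is near and $j\neq v$. Put $V_j=1$ if $j=v$ or $j$ is far.

### 4.1 Expansion Along Walks

At strong coupling, an inserted transition can disturb a large region. We cannot afford a cost exponential in the volume of that region, so we expand along walks instead. This is a path-space version of the iteration behind finite-speed estimates for particle systems (Liggett, 1985).

**Definition 2.** A *perturbation of size $\kappa$ in a set $B$* is a difference $\nu=\nu^+-\nu^-$ of signed measures on paths, each of total variation at most $\kappa$, with two properties.

1. The measures $\nu^\pm$ have the same marginal on all nodes but one, say $h$. The set $B$ contains every node within distance $2$ of $h$.
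2. We have $\nu^\pm=\rho^\pm WP^\pm$. Here $P^\pm$ is the reference law with at most two transitions forced at fixed times in $B$. The factor $\rho^\pm$ depends only on the paths of the nodes in $B$, and $|\rho^\pm|\le\kappa e^{C(|B|+N_B)}$.

**Lemma 3.** *For $j\sim i$, the quantity $\langle L_jL_i\rangle_s$ is a sum over $k\ge0$ of integrals of terms $\nu(\ell)$. The $k$th integral has total weight at most $C^{k+1}/k!$. Each $\nu$ in it is a perturbation of size $C^{k+1}$ in a set $B$. This set has at most $C(k+1)$ nodes, all within distance $k+2$ of $i$.*

*Proof.* For a history up to time $s$, let $U_s$ be the expected value of $\ell$ when the system runs on from it. Let $\nabla_\sigma U_s$ be the change in $U_s$ when the transition $\sigma$ is appended. After $L_j$ has been applied, $L_i$ contributes a bounded combination of terms $\nabla_\sigma U_s$ with $\sigma$ at node $i$.

If $\sigma$ changes a monitor, no other node is affected, and the term is already a perturbation.

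Otherwise, identify the values of $X_i$ with a cyclic group and regard $\sigma$ as adding a fixed element to $X_i$. Let $\mathbb E^\sigma$ continue the history with the rates $Q^\sigma(x,x')=Q(\sigma x,\sigma x')$. These differ from the original rates only at $i$ and its children. Let $\ell^{\sigma,s}$ be the loss on the path obtained by applying $\sigma$ at all times from $s$ onward.

Under $\mathbb E^\sigma$, that shifted path is the original system with $\sigma$ appended. So $\nabla_\sigma U_s=\mathbb E^\sigma\ell^{\sigma,s}-U_s$. Also, $U$ is a martingale under the original rates and $U_t=\ell$. Computing its drift under the modified rates gives

$$\nabla_\sigma U_s=\mathbb E^\sigma[\ell^{\sigma,s}-\ell]+\mathbb E^\sigma\!\int_s^t\sum_{\sigma'}(Q^\sigma-Q)\big(X(s'),\sigma'X(s')\big)\,\nabla_{\sigma'}U_{s'}\,ds'. \tag{6}$$

Here $\sigma'$ ranges over boundedly many shifts at $i$ and its neighbors.

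Iterate (6). The $k$th term involves a walk $i=i_0,\dots,i_k$, which may repeat nodes, and times $s<s_1<\dots<s_k<t$. There are at most $C^{k+1}$ choices of transitions, the times have volume at most $t^k/k!$, and the coefficient is at most $C^{k+1}$. The same bounds show that the remainder tends to zero.

Each term is the difference between a signed measure and its image under a shift at $h=i_k$. Let $B$ consist of the nodes within distance $2$ of the walk. Then property 1 holds. The reference law is invariant under shifts, apart from the forced jump that a shift creates. Only the factors of $W$ at nodes within distance $1$ of the walk are altered. These factors and the coefficients depend only on $B$, so (2) gives property 2. □

### 4.2 Bound on Posterior Activity

Paths with many jumps have very large or very small density. The next lemma shows that the posterior expects many jumps only close to busy records. Let $\theta=(\Lambda+1)^{-2}$.

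**Lemma 4.** *For any set $A$, the posterior means $\bar N_i$ of the jump counts satisfy*

$$\sum_i\theta^{d(i,A)}\bar N_i\le C\Big(|A|+\sum_i\theta^{d(i,A)}a_i\Big). \tag{7}$$

*Suppose also that $z,z'$ are paths on $A$, and that $|A|$, $N_A(z)$, $N_A(z')$ and $\sum_{i\notin A}\theta^{d(i,A)}a_i$ are all at most $u$. Then $Z(z')\ge e^{-Cu}Z(z)$.*

*Proof.* Given the other paths, the posterior law $q$ of $x_i$ is proportional to $g\lambda_i$, where $g=p_i\prod_{j\sim i}p_j$. By Jensen's inequality, (2) and (3),

$$D_{\rm KL}(q\|\lambda_i)\le q(\ln g)-\lambda_i(\ln g)\le C\Big(1+a_i+q(N_i)+\sum_{j\sim i}N_j\Big).$$

For any $\alpha>0$, the variational formula for the KL-divergence and (3) give

$$\alpha\,q(N_i)\le D_{\rm KL}(q\|\lambda_i)+\ln\lambda_i(e^{\alpha N_i})\le D_{\rm KL}(q\|\lambda_i)+C_\alpha(1+a_i).$$

Take $\alpha$ large and average over the other paths. We obtain

$$\bar N_i\le C(1+a_i)+\frac{\theta}{2\Lambda}\sum_{j\sim i}\bar N_j .$$

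Multiply by $\theta^{d(i,A)}$ and sum over $i$. The last term contributes at most half of the left side, and $\sum_i\theta^{d(i,A)}\le2|A|$. This proves (7).

The argument used only (3), so it also applies when the paths on $A$ are fixed at $z$, with $a_i=N_i(z)$ for $i\in A$. The ratio $Z(z')/Z(z)$ is the mean of $W(z',\cdot)/W(z,\cdot)$ under that posterior. Only the factors within distance $1$ of $A$ differ. Jensen's inequality, (2) and (7) finish the proof. □

### 4.3 Bound for a Single Perturbation

The following lemma is the main estimate. Its fourth step compares two kinds of influence by a local modification, as Aizenman and Grimmett (1991) did in percolation. Let $B_l$ be the set of nodes within distance $l$ of $B$.

**Lemma 5.** *If $\nu$ is a perturbation of size $\kappa$ in $B$, then*

$$|\nu(\ell)|\le\kappa\,e^{C|B|}\sum_{l\ge2}e^{-2^l}\sum_{j\in B_l}V_j .$$

*Proof.* If $v\in B$, this follows from $|\nu(\ell)|\le2\kappa$. So assume $v\notin B$.

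*Step 1: the first-order terms vanish.* Let $\varphi=\pi(x_B)$, and expand

$$\ell=(F-\varphi)^2+2(F-\varphi)(\varphi-\pi)+(\varphi-\pi)^2.$$

Every factor of $W$ that involves $x_h$ depends only on $B$, so it cancels from $\varphi$. The first term therefore does not depend on node $h$, and its $\nu$-integral is zero by property 1.

By property 2, given the initial state, the records and the paths in $B$, the remaining paths have their posterior law under $|\nu^\pm|$. So the second term also integrates to zero. It remains to bound $|\nu^\pm|\big((\varphi-\pi)^2\big)$. Fix a sign.

*Step 2: enlarging $B$.* Given the evidence, draw paths $x'$ from the posterior, independently of $x$. Let $K\ge1$ be chosen below, and put

$$u_l=K|B|(\Lambda+1)^l,\qquad H_l=N_{B_l}(x)+N_{B_l}(x')+\sum_i\theta^{d(i,B_l)}a_i .$$

Note that $|B_l|\le u_l/K$. Let $T$ be the first $l\ge2$ with $H_l\le u_l$. It is finite because the network is finite.

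Reveal $x$ and $x'$ on $B_2,B_3,\dots$ in turn. Then $T$ is a stopping time, and $\pi(x_{B_l})-\pi(x'_{B_l})$ is a bounded martingale. Given the evidence and the paths in $B$, its mean is $\varphi-\pi$. By optional stopping and Jensen's inequality,

$$|\nu^\pm|\big((\varphi-\pi)^2\big)\le\sum_{l\ge2}I_l,\qquad I_l=\int\mathbf 1\{T=l\}\big(\pi(x_{B_l})-\pi(x'_{B_l})\big)^2 .$$

Fix $l$, and write $A=B_l$ and $u=u_l$. Call $B_{l-2}$ the *core* and the rest of $A$ the *shell*.

If $T=l\ge5$, then $H_{l-3}>u/(\Lambda+1)^3$. The records outside the core contribute at most $\theta^2H_l\le u/(\Lambda+1)^4$ to $H_{l-3}$. Hence

$$\sum_{i\in\text{core}}\big(N_i(x)+N_i(x')+a_i\big)\ge\frac{u}{2(\Lambda+1)^3}. \tag{8}$$

*Step 3: passing to the reference law.* Let $Z_*$ be the value of $Z(z)$ when all paths on $A$ are constant. It depends only on the initial state and the records outside $A$. Let $\Gamma$ be the event $\sum_{i\notin A}\theta^{d(i,A)}a_i\le u$, which contains $\{T=l\}$.

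On $\{T=l\}$, Lemma 4 shows that $Z(x_A)$ and $Z(x'_A)$ are at most $e^{Cu}Z_*$. By (3), $\lambda$ gives probability at least $1/2$ to $\{N_A\le Cu\}$, so Lemma 4 also gives $Z\ge e^{-Cu}Z_*$.

Compare our measure with the one that draws the initial state, the records and $x_A$ from $P^\pm$, and then draws $x_A'$ from $\lambda$. After the paths outside $A$ are integrated out, the density on $\{T=l\}$ is

$$|\rho^\pm|\,\frac{Z(x_A)Z(x'_A)}{Z}\le\kappa e^{Cu}Z_* .$$

Under the comparison measure, the nodes are independent given the initial state. Let $\varepsilon_l$ be the largest probability that it gives to (8), over all initial states. For $l\le4$ put $\varepsilon_l=1$. We claim that

$$I_l\le\kappa\,e^{Cu}\,\varepsilon_l\sum_{j\in A}V_j, \tag{9}$$

with $C$ independent of $K$.

Suppose first that $A$ contains $v$ or a far node. Bound the squared difference in $I_l$ by $1$. The true probability that all paths on $A$ are constant is at least $e^{-C|A|}\mathbb E^\circ Z_*$, so $\mathbb E^\circ Z_*\le e^{C|A|}$. Since some $V_j$ with $j\in A$ equals $1$, (9) follows.

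*Step 4: the shell.* Now suppose that all nodes of $A$ are near and that $v\notin A$. The factors of $W$ that involve the core depend only on $A$. Hence $\pi(x_A)$ depends on $x_A$ only through the shell, and the probability of (8) factors out.

The shell contains no forced transition. On it, $x$ and $x'$ each have law $m=\prod_im_i$, and they agree on $\mathcal O$. For shell paths $z$, let $z^\circ$ be obtained by making every path outside $\mathcal O$ constant. Then $x^\circ=x'^\circ$. Extend all shell paths to $A$ by constant paths on the core. We get

$$I_l\le\kappa e^{Cu}\varepsilon_l\;\mathbb E^\circ\Big[\mathbf 1_\Gamma Z_*\int_{N_A(z)\le u}m(dz)\,\big(\pi(z)-\pi(z^\circ)\big)^2\Big].$$

Pass from $z$ to $z^\circ$ one variable at a time, and apply the Cauchy–Schwarz inequality. Making a path constant does not increase $N_A$, and each constant path has probability at least $c$. The inner integral is therefore at most

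$$e^{C|A|}\sum_{j\in\text{shell}\setminus\mathcal O}\int_{N_A(z)\le u}m(dz)\,\big(\pi(z)-\pi(z^{(j)})\big)^2,$$

where $z^{(j)}$ is $z$ with the path at $j$ made constant.

Let $\pi_\varnothing$ and $Z_\varnothing$ be computed with $m_j$ at $j$ and the other paths on $A$ fixed at $z$. Insert $\pi_\varnothing$ between the two terms. Using the constant path once more, the $j$th integral is at most

$$C\int_{N_A(z)\le u}m(dz)\,\big(\pi(z)-\pi_\varnothing\big)^2.$$

On $\Gamma$, Lemma 4 gives $Z(z)\ge e^{-Cu}Z_*$ and $Z_\varnothing\ge cZ(z^{(j)})\ge e^{-Cu}Z_*$.

Finally, restrict (5) to the event that every other monitor in $A$ is genuine throughout $[0,t]$ and that the core paths are constant. This event has reference probability at least $e^{-C|A|}$. On it, the other $\lambda_i$ in $A$ are point masses, because the initial monitor states are known. Hence

$$\mathbb E^\circ\Big[\mathbf 1_\Gamma Z_*\int_{N_A(z)\le u}m(dz)\,\big(\pi(z)-\pi_\varnothing\big)^2\Big]\le e^{Cu}D_j .$$

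This proves (9).

*Step 5: the choice of $K$.* Under the comparison measure, the transitions of each node, other than the forced ones, are dominated by a Poisson process of bounded rate. Together with (3), this makes the left side of (8) stochastically at most $C\big(|A|+\mathrm{Poisson}(C|A|)\big)$.

Since $|A|\le u/K$, for $l\ge5$ and every $\alpha>0$ we have

$$\varepsilon_l\le\exp(-c\alpha u+C_\alpha u/K).$$

Choose $\alpha$ and then $K$ so that the factor $e^{Cu}\varepsilon_l$ in (9) is at most $e^{-u}\le e^{-2^l}$. For $l\le4$, the same factor is at most $e^{C|B|}$ now that $K$ is fixed. Summing over $l$ proves the lemma. □

**Lemma 6.** *For every edge, $|J_{ij}|\le C\sum_h(8\Lambda^2)^{-d(i,h)}V_h$.*

*Proof.* Combine Lemmas 3 and 5. In the resulting bound for $\langle L_jL_i\rangle_s$, the coefficient of $V_h$ is at most

$$\sum_{k+l+2\ge d(i,h)}\frac{C^{k+1}}{k!}e^{-2^l}\le(8\Lambda^2)^{-d(i,h)}\sum_{k,l}(8\Lambda^2)^{k+l+2}\frac{C^{k+1}}{k!}e^{-2^l}.$$

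The last series converges. The same argument applies to $\langle L_iL_j\rangle_s$, since $|d(i,h)-d(j,h)|\le1$. Now integrate over $s$. □

## 5 Bound for the Local Filter

We now combine the conservation law with the bound on the current.

**Theorem 7.** *Let the network and the evidence be as in Sections 1.1 and 1.2. There are constants $C,c>0$, depending only on $\Lambda$ and $t$, with the following property. For every variable $v$, every $f$ with values in $[0,1]$ and every $r\ge1$, the exact filter $\pi$ and the local filter $\pi^r$ for $f(X_v(t))$ satisfy*

$$\mathbb E(\pi-\pi^r)^2\le Ce^{-cr}.$$

*Proof.* Fix $b\in(0,t)$. For $\gamma\in(1,2]$ let $w_i=\gamma^{\min\{d(v,i),\,r/2\}}$. Multiply the first identity in (4) by $w_i$ and sum over $i\ne v$.

By antisymmetry, each edge contributes $(w_i-w_j)J_{ij}$, up to a bounded correction at $v$. This contribution is zero unless one endpoint has distance less than $r/2$ from $v$. Lemma 6 then gives

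$$\sum_{i\ne v}w_i(D_i+G_i)\le C+C(\gamma-1)\sum_{i:\,d(v,i)<r/2}\ \sum_hw_i\,(8\Lambda^2)^{-d(i,h)}V_h .$$

For fixed $h$, we have $w_i\le2^{d(i,h)}w_h$, and at most $\Lambda^k$ nodes lie at distance $k$ from $h$. The coefficient of $V_h$ in the double sum is thus at most $2w_h$. In particular, $h=v$ contributes at most $2$.

Far nodes are at distance greater than $r/2$ from every $i$ in the sum. Together they contribute at most $2(2\Lambda)^{r/2}\cdot2(8\Lambda)^{-r/2}\le4$. Therefore

$$\sum_{i\ne v}w_i(D_i+G_i)\le C+C(\gamma-1)\sum_{i\ne v}w_iD_i .$$

Choose $\gamma$ so that $C(\gamma-1)\le1$. The sums are finite, so the terms in $D_i$ can be cancelled. This leaves $\sum_{i\ne v}w_iG_i\le C$.

Every far node has weight $\gamma^{r/2}$, so (4) gives $-R'(b)\le C\gamma^{-r/2}$. Integrating over $b$ gives $R(0)-R(t)\le Ct\gamma^{-r/2}$. □

The estimate $\pi^r$ still refers to the dynamics of the whole network. That dependence is easy to remove.

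**Corollary 8.** *Under the same assumptions, hold all variables farther than $2r$ from $v$ at their initial values. Let $\hat\pi$ be the exact filter of this truncated network, applied to the evidence within distance $r$. Then $\mathbb E(\pi-\hat\pi)^2\le Ce^{-cr}$.*

*Proof.* Drive both networks with the same uniformization clocks and random choices. A discrepancy can enter the ball of radius $r$ only through $r$ successive clock rings along a path. This has probability at most $\tau=\Lambda^{r+1}C^r/r!$.

Any estimate with values in $[0,1]$ that uses only the initial state and the near evidence has risks within $\tau$ of each other in the two networks. So the true risk of $\hat\pi$ is at most $R(0)+2\tau$. Subtract $R(t)$ and apply Theorem 7. □

Mean square error $\epsilon$ requires only $r=O(\ln(1/\epsilon))$. Each truncated filter needs one matrix exponential on a ball per observed change. For fixed $\Lambda$ and $t$, the expected number of arithmetic operations for all the marginals is as follows.

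| Graph | Operations |
|---|---|
| Ring | $n\,\mathrm{poly}(1/\epsilon)$ |
| Lattice of dimension $k$ | $n\exp\big(O(\ln^k(1/\epsilon))\big)$ |
| Any graph of bounded degree | $n\exp\big(\mathrm{poly}(1/\epsilon)\big)$ |

**Example.** *In the parity network, let $\mathcal O$ be the checks and give each bit a monitor. Theorem 7 applies for every $L$ and every bounded-degree arrangement of the checks. This includes random arrangements, where recovering the bits without the initial state is a noisy sparse parity problem.*

## 6 Reliable Evidence

Spurious reports entered the estimates only through (5). We now consider ordinary interval evidence, with no monitors.

For a set $S$, let $R(S)$ be the least mean square error for $F$ given $X(0)$ and the paths of $S$ on $[0,t]$. Let $R^r(S)$ be the same quantity when only the near paths of $S$ are used. Let $S_p$ be a random set that contains each variable independently with probability $p$.

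**Corollary 9.** *Let the network be as in Section 1.1, and let $\mathcal O$ be any set of variables.*

*(a) For each $\delta\in(0,1)$ there are $C,c>0$, depending only on $\Lambda$, $t$ and $\delta$, such that*

$$\mathbb E\,R^r(\mathcal O\cup S_\delta)\le R(\mathcal O)+Ce^{-cr}.$$

*(b) For each $\epsilon>0$ there is a radius $r$, depending only on $\Lambda$, $t$ and $\epsilon$, with the following property. When $\mathcal O\cup S_p$ is observed, the local and exact filters differ by at most $\epsilon$ in mean square, for all $p\in[0,1]$ outside a set of measure at most $\epsilon$. The exceptional set may depend on the network, on $\mathcal O$ and on the query.*

*Proof.* Choose monitor rates so small that a monitor is ever on during $[0,t]$ with probability at most $\delta$. Enlarge $\Lambda$ to accommodate these rates. Couple the monitors to $S_\delta$ so that only those in $S_\delta$ are ever on.

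An observer of $\mathcal O\cup S_\delta$ can then simulate the monitors locally. Its risk is at most that of the local filter with monitors. By Theorem 7, this is within $Ce^{-cr}$ of the exact risk with monitors, which is at most $R(\mathcal O)$. This proves (a).

For (b), let $\psi(p)=\mathbb E\,R(\mathcal O\cup S_p)$, and define $\psi^r(p)$ likewise. Both functions are nonincreasing, take values in $[0,1]$, and satisfy $\psi^r\ge\psi$. Part (a) gives $\psi^r(p+\delta)\le\psi(p)+Ce^{-cr}$. Hence

$$\int_0^1\big(\psi^r(p)-\psi(p)\big)\,dp\le2\delta+Ce^{-cr}.$$

The integrand is the mean square difference between the two filters. Make the right side at most $\epsilon^2$, and apply Markov's inequality. □

## 7 Limits of Locality

We finish by showing that the assumptions on the initial state and on asynchrony cannot be dropped. The examples use the standard gap between local and global decoding of sparse parity checks.

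**Proposition 10.** *There is a fixed $\Lambda$ such that, for every $r$, each setting below contains a network in which $\mathbb E(\pi-\pi^r)^2$, averaged over the bits, is at least $0.2$.*

*(a) All the assumptions of Theorem 7 hold, with $t=1$, except that $X(0)$ is not observed.*

*(b) All the assumptions of Theorem 7 hold, with $t=1$, except that $X(0)$ is a known fixed state instead of a sample from $\mu$.*

*(c) The initial state is an observed equilibrium sample and every update preserves $\mu$, but the variables update in two synchronous rounds. Each bit is revealed with a small fixed probability in place of a monitor.*

*Proof.* We first choose the checks. Take $10^4N$ independent uniform triples of $N$ bits. Two assignments that differ on at least 1% of the bits disagree on a random parity with probability at least $(1-0.98^3)/2>0.029$. By Hoeffding's inequality and a union bound, with high probability all such pairs disagree on at least 2% of the parities.

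Delete the triples that touch a bit of degree above a large constant $D$, and those that lie on cycles of length at most $2r+6$. For large $N$, this removes fewer than 1% of the triples with probability at least $0.9$. We obtain a graph whose balls of radius $r+2$ are trees. In it, assignments that differ on at least 1% of the bits differ on at least 1% of the parities.

Let $\omega$ be a uniform assignment, and let $\eta$ be a small constant. We use two facts.

*Global decoding succeeds.* Suppose that each parity of $\omega$ can be guessed with error probability at most $\eta$. Except with probability $200\eta$, fewer than 0.5% of the guesses are wrong. The assignment that best fits them then errs on fewer than 1% of the bits. If each queried bit equals $\omega_i$ except with probability $\eta$, the average exact risk is at most $0.01+201\eta\le0.02$.

*Local decoding fails.* Give a local observer the exact parities in its tree. Also reveal each bit, and each whole triple, independently with probability $\eta$. A bit is then either determined or uniform. The probability $\beta_k$ that it is determined from a subtree of depth $k$ satisfies

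$$\beta_0\le\eta,\qquad\beta_{k+1}\le\eta+D(\eta+\beta_k^2).$$

For small $\eta$, induction gives $\beta_k\le2(D+1)\eta\le0.1$. The local risk is therefore at least $0.225$.

The two risks differ by more than $0.2$. It remains to check that both facts apply in each setting. In (a) and (b) we observe the checks, take $L$ large, and use monitors that are ever on with probability at most $\eta/2$.

For (a), use the parity network and let $\omega$ be the initial bits. Guess that a parity is odd exactly when its check flips. This guess errs with probability $O(1/L)$. Tell the local observer all flip times of the bits. Its evidence can then be simulated from the exact parities and the revealed bits.

For (b), give each bit a binary switch as a parent. The switch turns off at rate $L^2$ and on at rate $1/L$. While it is on, the bit is also redrawn uniformly at rate $L^4$. The network is still reversible. Start with all switches on and all bits and checks at zero.

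Call a bit *exceptional* unless its switch turns off before time $L^{-3/2}$, after at least one redraw, and stays off. Bits are exceptional independently, with probability $O(1/L)$. For the other bits, let $\omega_i$ be the last redrawn value. For exceptional bits, let $\omega_i$ be an independent fair bit.

Tell the local observer the switch paths, all redraw and flip times, all earlier redrawn values, and everything about the exceptional bits. Also reveal a triple whenever the rate-$L$ uniformization clock of its check rings before time $L^{-3/2}$. These events are independent and have probability at most $L^{-1/2}$. The remaining evidence can again be simulated from the exact parities. The global guess from (a) errs with probability $O(L^{-1/2})$.

For (c), first redraw all the bits, and call the result $\omega$. Then let each check add the parity of its parents to its own value modulo $2$, with an independent error of probability $\eta$. Both updates preserve the uniform distribution. The initial state is independent of $\omega$, and observing the checks gives its noisy parities. □

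## 8 Conclusion

For a reversible bounded-degree CTBN with bounded positive rates, an observed equilibrium start, and occasional reports that are sometimes spurious, filtering over a fixed horizon is exponentially local. This holds at every coupling strength, on every such graph, and with interval evidence on any set of variables. It gives a linear-time method for the marginals whose error does not grow with the system. For reliable interval evidence alone, locality holds for most densities of randomly observed variables.

The constants in the proof are large and grow quickly with the horizon, so the result establishes tractability without giving a practical radius. We do not know whether a recursive filter can match the exact one for all time at a fixed cost per unit time. We also do not know whether Theorem 7 holds when every report is genuine.
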